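# Approximation schemes and near-exact linear formulations for the Anchor-Robust Project Scheduling Problem on bounded-treewidth and planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem asks for a schedule that meets a deadline $M$, and for a max-weight set of jobs that never have to move when processing times deviate. We allow the deadline to be exceeded by a factor $1+\varepsilon$, and require at least the weight that is optimal for $M$. For precedence graphs of bounded treewidth and uncertainty sets with a fixed number $m$ of budget constraints, this is achieved in time $2^{O(\varepsilon^{-m-\eta})}$ times a polynomial, for every fixed $\eta>0$. A linear program of the same size projects between the anchored set polytopes for deadlines $M$ and $(1+\varepsilon)M$. The exponent $m$ is optimal already on series-parallel graphs, unconditionally for linear programs and under the Exponential Time Hypothesis for algorithms. With the exact deadline, the series-parallel case with $n$ jobs is NP-hard to approximate within $n^{1/3-\eta}$. For precedence graphs that are planar or of bounded genus, source and sink included, we give quasi-polynomial algorithms and formulations. Their deadline factor is $1+\varepsilon$ for fixed $m$, and $2+\varepsilon$ for any uncertainty set whose worst-case longest path values are given.

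*Keywords:* project scheduling; robust 2-stage optimization; approximation scheme; extended formulation; treewidth; planar graph.

## 1 Introduction

A project is given by a set $J$ of $n$ jobs, processing times $p\in\mathbb R_+^J$, and an acyclic *precedence graph* $G$ on $V=J\cup\{s,t\}$. The dummy jobs $s$ and $t$ take no time, and are the only source and the only sink of $G$. A *schedule* assigns dates $x_v$ to the vertices, with $x_s=0$ and $x_j\ge x_i+p_i$ on every arc $(i,j)$. Its makespan is $x_t$.

Suppose that the actual processing times will be $p+\delta$, for an unknown $\delta$ in a compact set $\Delta\subseteq\mathbb R^J_+$. Protecting every date against every $\delta$ makes the project long, and protecting none leaves the planner without commitments. Anchoring, which goes back to Bendotti et al. (2017), protects a chosen part of the dates.

*The Anchor-Robust Project Scheduling Problem.* A set $H\subseteq J$ is *$x$-anchored* if, for each $\delta\in\Delta$, some schedule for $p+\delta$ agrees with $x$ on $H$. Given a deadline $M$ and weights $w\in\mathbb R_+^J$, problem (AnchRob) maximizes $w(H)$ over schedules $x$ with $x_t\le M$ and $x$-anchored sets $H$.

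Bendotti et al. (2023) introduced the problem. They solved it for box uncertainty, proved it NP-hard for the budgeted uncertainty of Bertsimas and Sim (2004), and gave a mixed-integer formulation on a layered graph. The closest work to ours is Bendotti et al. (2021), where a dominance property leads to a formulation valid for every $\Delta$. That paper describes the polytope of anchored sets in two cases. The first is box uncertainty. The second needs a budget of one, equal deviations, and equal nominal lengths for all $s$–$t$ paths. In its experiments, the classes on which the formulation solves the fewest instances are series-parallel, although these graphs have a very simple structure.

Resource constraints were added by Pass-Lanneau et al. (2020). We also recall from the thesis of Pass-Lanneau (2021) a pseudo-polynomial dynamic program for series-parallel graphs with a small budget; we could not check its exact scope and do not use it. To our knowledge, no approximation scheme for (AnchRob) has been published.

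In this work the restrictions on the numerical data are replaced by restrictions on the graph, at the price of a small tolerance on the deadline. Processing times, deviations, budget values and weights are arbitrary, and no anchoring weight is lost. Let $m$ be the number of budget constraints, assumed fixed.

- For bounded treewidth, deadline $(1+\varepsilon)M$ is reached by an algorithm and a linear program of size $2^{O(\varepsilon^{-m-\eta})}n^{O(1)}$, for every fixed $\eta>0$ (Theorem 1).
- If $G$ is planar or has bounded genus, the same holds with quasi-polynomial size. Deadline $(2+\varepsilon)M$ is reached for every uncertainty set with given worst-case longest path values (Theorem 2).
- On series-parallel graphs, the exponent $m$ cannot be lowered for linear programs, nor for algorithms under the Exponential Time Hypothesis (ETH). Without tolerance the problem contains the stable set problem (Theorem 3).

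The main tool is the *profile* of a vertex, its worst-case starting time as a function of the budget spent before it. For a dominant schedule, the range of a profile fits between the dates of any anchored predecessor and any anchored successor. Profiles can therefore be rounded coarsely.

Section 2 gives preliminaries. Bounded treewidth is treated in Section 3, and planar graphs in Section 4. Section 5 contains the lower bounds.

## 2 Preliminaries

### 2.1 General notation

Let $N=n+2$. We write $i\preceq j$ if $G$ has a directed $i$–$j$ path, and $i\prec j$ if moreover $i\ne j$. The length of a path is the total duration of its vertices except the last. For $i\preceq j$, let $L^0_{ij}$ be the longest $i$–$j$ path length for $p$, and $L^\Delta_{ij}$ its maximum over all $p+\delta$, $\delta\in\Delta$. Both vanish for $i=j$.

We assume $M>0$ and $M\ge L^0_{st}$. Connectivity, treewidth, planarity and minors refer to the undirected graph underlying $G$, including $s$ and $t$. Data are rational, and running times are stated up to a polynomial in the input size. For $a,b\ge0$ we use the truncated sum
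$$a\oplus b=\min\{3M,\ a+b\}.$$

### 2.2 Anchored sets

Two known results are needed.

**Proposition 1** (Bendotti et al., 2023). *Given a schedule $x$, a set $H$ is $x$-anchored if and only if $x_j-x_i\ge L^\Delta_{ij}$ for all $i\prec j$ in $H\cup\{s\}$.*

The least makespan of a schedule that anchors $H$ is thus a longest path value, namely
$$\mu(H)=\max\Big\{\sum_{a=1}^{q}L^\Delta_{i_{a-1}i_a}+L^0_{i_qt}\ :\ q\ge0,\ s=i_0\prec i_1\prec\dots\prec i_q,\ i_1,\dots,i_q\in H\Big\}.\tag{1}$$
Problem (AnchRob) is to maximize $w(H)$ subject to $\mu(H)\le M$. Let $\mathcal Q(M)$ be the convex hull of the incidence vectors of these sets.

**Proposition 2** (Dominance; Bendotti et al., 2021, Theorem 1). *If $\mu(H)\le M$, there is a schedule $z$ with $z_t\le M$ and $z_j-z_i\ge L^\Delta_{ij}$ for every $j\in H$ and every $i\prec j$, anchored or not.*

We call such a schedule *dominant* for $H$.

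### 2.3 Uncertainty sets and longest paths computation

An *$m$-budget set* is a polytope
$$\Delta=\Big\{\delta:\ 0\le\delta\le\hat\delta,\quad \sum_{i\in J}c^g_i\delta_i\le1\ \text{ for } g=1,\dots,m\Big\},$$
where $c\ge0$ and each job has at least one positive coefficient. Budgeted uncertainty with budget $\Gamma$ is the case $m=1$, $c_i=1/(\Gamma\hat\delta_i)$, with any positive $c_i$ when $\hat\delta_i=0$. The *partition-budgeted* sets of Bendotti et al. (2021), in which each of $m$ disjoint groups of jobs has its own budget, are $m$-budget sets too.

For general coefficients the values $L^\Delta_{ij}$ are hard to compute (see Wu et al., 2026), so we discretize the budgets. Fix an integer $K\ge1$, and let $\mathcal K=\{0,\dots,K\}^m$ and $\mathbf K=(K,\dots,K)$. A job $i$ that receives *tokens* $\theta\in\mathbb Z_+^m$ deviates by the largest $\delta_i\le\hat\delta_i$ such that $c_i^g\delta_i\le\theta_g/(nK)$ for all $g$.

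For $k\in\mathcal K$, let $L_{ij}(k)$ be the greatest length of an $i$–$j$ path whose jobs receive at most $nk$ tokens in total. For fixed $m$, the usual recursion over vertices and token counts computes these values in time polynomial in $n$ and $K$.

**Proposition 3.** *The following hold.*

1. *$L_{ij}(k)$ is nondecreasing in $k$, with $L_{ij}(0)=L^0_{ij}$ and $L_{ij}(\mathbf K)\le L^\Delta_{ij}$.*
2. *$L_{iu}(k)+L_{uj}(k')\le L_{ij}(k+k')$ if $i\preceq u\preceq j$ and $k+k'\in\mathcal K$.*
3. *Let $i=u_0\preceq\dots\preceq u_q=j$ lie on a path attaining $L^\Delta_{ij}$, and let $0<\varepsilon<1$ satisfy $q+1\le\varepsilon K$. Then there are $k_1,\dots,k_q\in\mathcal K$, with sum in $\mathcal K$, such that $\sum_aL_{u_{a-1}u_a}(k_a)\ge(1-\varepsilon)L^\Delta_{ij}$.*

*Proof.* At most $n\mathbf K$ tokens produce a deviation vector in $\Delta$, and zero tokens produce no deviation. This gives (1), and concatenation of paths gives (2).

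For (3), let $\delta\in\Delta$ give the path its length $L^\Delta_{ij}$. Give each job $v$ of the path $\lceil(1-\varepsilon)nKc_v^g\delta_v\rceil$ tokens of type $g$, so that it deviates by at least $(1-\varepsilon)\delta_v$. At most $(1-\varepsilon)nK+n$ tokens of each type are used. Let $k_a$ be the token vector of the $a$-th subpath, divided by $n$ and rounded up. Each coordinate of $\sum_ak_a$ is at most $(1-\varepsilon)K+1+q\le K$. ∎

Let $z$ be dominant for $H$. The *profile* of $v\in V$ is
$$F_v(k)=\max_{i\preceq v}\ z_i\oplus L_{iv}(k),\qquad k\in\mathcal K.$$
It plays the role of the copies of $v$ in the layered graph of Bendotti et al. (2023).

**Proposition 4.** *Each profile is nondecreasing, with $F_v(0)=z_v$. It is constant if $v\in H\cup\{s\}$. For $u\preceq v$ and $k+k'\in\mathcal K$,*
$$F_u(k)\oplus L_{uv}(k')\le F_v(k+k').\tag{2}$$

*Proof.* The first statement follows from Proposition 3(1), since $z$ is a schedule. For $v\in H\cup\{s\}$, dominance gives $z_i+L_{iv}(k)\le z_i+L^\Delta_{iv}\le z_v$ for all $i\preceq v$. Inequality (2) follows from Proposition 3(2). ∎

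### 2.4 Approximate solutions and formulations

An *$\varepsilon$-solution* is a set $H$ with $\mu(H)\le(1+\varepsilon)M$ whose weight is at least the optimum for deadline $M$. An *$\varepsilon$-formulation* is a polyhedron $\mathcal P$, in variables $h\in\mathbb R^J$ and additional variables, such that
$$\mathcal Q(M)\subseteq\operatorname{Proj}_h(\mathcal P)\subseteq\mathcal Q((1+\varepsilon)M).$$
For $\varepsilon=0$ this is a polyhedral characterization.

A baseline schedule for $H$ is obtained from Proposition 1 by a longest path computation. For $m$-budget sets one may use the values $L_{ij}(\mathbf K)/(1-\varepsilon)$ with $K\ge2/\varepsilon$. They lie between $L^\Delta_{ij}$ and $L^\Delta_{ij}/(1-\varepsilon)$, so the additional loss is absorbed by rescaling $\varepsilon$.

Solutions and formulations will both come from dynamic programs. A *program* is a finite acyclic system of states and rules $\sigma\to(S;\sigma_1,\dots,\sigma_q)$, where $S\subseteq J$ and $q\ge0$. Such a rule lets $\sigma$ *generate* $S\cup H_1\cup\dots\cup H_q$ whenever each $\sigma_a$ generates $H_a$. These unions are required to be disjoint. One state is initial and appears on no right-hand side. The size of a program is the total length of its rules.

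An *$\varepsilon$-program* is a program whose initial state generates all sets with $\mu(H)\le M$, and only sets with $\mu(H)\le(1+\varepsilon)M$. The next statement is the construction of Martin et al. (1990).

**Proposition 5.** *An $\varepsilon$-program yields an $\varepsilon$-solution and an $\varepsilon$-formulation, in time polynomial in its size.*

*Proof.* A generated set of maximum weight is found bottom-up.

For the formulation, take a variable $y\ge0$ for each rule. The variables of the rules of the initial state sum to 1. For any other state, the variables of its rules have the same sum as those of the rules that call it, counted with multiplicity. Let $h_j$ be the sum of the variables of the rules with $j\in S$.

Counting the rules in a derivation shows that every generated set lies in the projection. Conversely, given a feasible $y$, expand the initial state at random, choosing at each state a rule with probability proportional to $y$. By induction along the acyclic order, each rule is used $y$ times in expectation. Hence $h$ is the expected incidence vector of a generated set. ∎

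In Sections 3 and 4 we assume $0<\varepsilon\le1/4$. It suffices to build $4\varepsilon$-programs and rescale.

## 3 Precedence graphs of bounded treewidth

Rounding a profile causes an error each time it is passed from a vertex to another. Section 3.1 reduces the number of such steps. Section 3.2 defines the rounding, and Section 3.3 builds the program.

### 3.1 Shortcuts in a tree decomposition

The idea of trading width for fewer steps appears in the low-hop emulators of Filtser and Le (2022). We need a version of constant width.

**Proposition 6.** *Fix $\tau$ and $\ell\ge1$, and let $G$ have treewidth at most $\tau$. One can compute in polynomial time a rooted binary tree decomposition with bags of size at most $(\ell+1)(3\tau+3)$, and a number $q^*=O((\log N)^{1/\ell})$, with the following property. Every directed path can be cut into at most $q^*$ subpaths, each of which has both ends in a common bag.*

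*Proof.* By Bodlaender and Hagerup (1998), one can compute a rooted binary tree decomposition of depth $D=O(\log N)$ with bags of size at most $3\tau+3$. Let $b\ge2$ be the least integer with $b^\ell\ge D$.

For $a=0,\dots,\ell-1$, link each non-root node to its nearest proper ancestor whose depth is a multiple of $b^a$, and call this a link of *order* $a$. Enlarge each bag by the original bags of the nodes it is linked to. If a node is linked to an ancestor $\beta$, so is every node between them. The enlarged bags therefore form a tree decomposition.

Any ancestor is reached by at most $\ell b$ links. Indeed, let it have depth $d'$, and let $d$ be the current depth. For $a=\ell-1,\dots,0$, follow links of order $a$ as long as they do not pass the target. This takes one step per multiple of $b^a$ in $[d',d)$. It leaves an interval without such a multiple, hence with fewer than $b^a$ integers. Each order is thus used at most $b$ times.

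Now let $P$ be an $i$–$j$ path, and take two nodes whose original bags contain $i$ and $j$. The tree path between them has a subsequence $\alpha_0,\dots,\alpha_q$ with the same ends and $q\le q^*:=2\ell b$, in which consecutive nodes are linked. Put $u_0=i$. If $u_a$ lies in the original bag of $\alpha_a$, the part of $P$ from $u_a$ to $j$ meets every original bag between $\alpha_a$ and $\alpha_q$. Choose $u_{a+1}$ on this part and in the original bag of $\alpha_{a+1}$, taking $u_q=j$. Then $u_a$ and $u_{a+1}$ share an enlarged bag. ∎

### 3.2 Rounded profiles

Fix this decomposition, and let
$$K=\lceil(q^*+1)/\varepsilon\rceil,\qquad\rho=\varepsilon M/N.$$
The *range* of a nondecreasing function $f$ on $\mathcal K$ is $R(f)=f(\mathbf K)-f(0)$. Such a function is a *label* if $f(0)$ and $f(\mathbf K)$ are multiples of $\rho$ in $[0,3M]$, and all its values lie in the grid $f(0)+\{0,1,\dots,K\}\cdot R(f)/K$.

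A family of labels $(f_v)_{v\in V}$ is *consistent* if $f_s=0$, $f_t(0)\le M$, and all $u\prec v$ in a common bag satisfy
$$f_u(0)\le f_v(0),\qquad f_u(\mathbf K)\le f_v(\mathbf K),\tag{3}$$
$$f_u(0)+L^0_{uv}\le f_v(0)+\rho,\tag{4}$$
$$f_u(k)\oplus L_{uv}(k')\le f_v(k+k')+R(f_v)/K+\rho\qquad\text{whenever }k+k'\in\mathcal K.\tag{5}$$
It *supports* $H$ if $f_j$ is constant for all $j\in H$.

**Proposition 7.** *If $\mu(H)\le M$, some consistent family supports $H$. If a consistent family supports $H$, then $\mu(H)\le(1+4\varepsilon)M$.*

*Proof.* Let $\mu(H)\le M$, and take the profiles of a dominant schedule. Round all their values down to multiples of $\rho$. This fixes $f_v(0)$, $f_v(\mathbf K)$ and the grid of $v$. Round the other values down again to that grid. The result is a label with
$$f_v\le F_v\le f_v+R(f_v)/K+\rho,\qquad F_v(0)\le f_v(0)+\rho.$$
Conditions (3)–(5) now follow from Proposition 4. Constant profiles give constant labels.

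Conversely, let a consistent family support $H$, and write $y_v=f_v(0)$. Every arc lies in a bag, so by (3) the values $y_v$ are nondecreasing along $\preceq$ and at most $M$.

Let $i\prec j$ be in $H\cup\{s\}$, and let $P$ be a path with $|P|$ arcs that attains $L^\Delta_{ij}$. Cut $P$ by Proposition 6 at distinct vertices $i=u_0,\dots,u_q=j$, so that $q\le\min\{q^*,|P|\}$. By (3), each of these vertices $u$ satisfies
$$y_i\le f_u(0)\le f_u(\mathbf K)\le f_j(\mathbf K)=y_j.$$
Hence $R(f_u)\le y_j-y_i$. Moreover the right-hand side of (5) is below $3M$ at these vertices, so the truncated sum in (5) is an ordinary sum.

Take $k_1,\dots,k_q$ from Proposition 3(3). Apply (5) to $u_{a-1},u_a$ with $k=k_1+\dots+k_{a-1}$ and $k'=k_a$, and add over $a$. Since $q/K\le\varepsilon$,
$$(1-\varepsilon)L^\Delta_{ij}\le(1+\varepsilon)(y_j-y_i)+\rho|P|.$$
Adding (4) along a path $P$ that attains $L^0_{it}$ gives $L^0_{it}\le y_t-y_i+\rho|P|$.

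Sum these bounds along a chain that attains (1). The paths concatenate into an $s$–$t$ path, which has fewer than $N$ arcs. Thus $(1-\varepsilon)\mu(H)\le(1+2\varepsilon)M$, and the claim follows from $\varepsilon\le1/4$. ∎

### 3.3 Approximation scheme and linear formulation

**Theorem 1.** *Fix $\tau$, $m$ and $\eta>0$. For precedence graphs of treewidth at most $\tau$ and $m$-budget uncertainty sets, an $\varepsilon$-solution and an $\varepsilon$-formulation can be computed in time*
$$2^{O(\varepsilon^{-m-\eta})}\,N^{O(1)}.$$
*The hidden constants depend only on $\tau$, $m$ and $\eta$.*

*Proof.* Choose an integer $\ell>m$ with $m\ell/(\ell-m)\le m+\eta$, and apply Proposition 6.

A label is determined by its two end values and a nondecreasing map from $\mathcal K$ to $\{0,\dots,K\}$. On each of the $(K+1)^{m-1}$ lines parallel to the first axis, the map has at most $\binom{2K+1}{K}\le4^{K+1}$ possible restrictions. There are thus at most $(3N/\varepsilon+1)^2\,4^{(K+1)^m}$ labels. By Young's inequality,
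$$(K+1)^m=O\big((\log N)^{m/\ell}\varepsilon^{-m}\big)=O\big(\log N+\varepsilon^{-m\ell/(\ell-m)}\big).$$
The number of labels is therefore within the claimed bound, and so is any constant power of it.

A state is a node of the decomposition together with labels on its bag that satisfy the consistency conditions within the bag. A rule picks one state for each child, agreeing with the parent on shared vertices. It also picks a set $S$ of jobs whose labels are constant and whose highest bag is the current one. An additional initial state calls any state of the root.

The generated sets are exactly those supported by a consistent family. By Proposition 7 this is a $4\varepsilon$-program. It has the claimed size because bags have constant size and the tree is binary. Proposition 5 concludes. ∎

Series-parallel graphs have treewidth at most 2, so Theorem 1 covers them under budgeted uncertainty with any budget $\Gamma$.

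## 4 Planar precedence graphs

In this section $r\ge3$ is fixed and $G$ has no $K_{3,r}$ minor. Planar graphs satisfy this with $r=3$, and graphs of Euler genus $g$ with $r=2g+3$. Separators may now be large. We show that, after delaying jobs by at most $\varepsilon M$, the dates on suitable separators have short descriptions.

The construction borrows separators made of directed paths from Thorup (2004), pivoting on reachability sets from algorithms such as Fineman's (2018), and the enumeration of step functions from Bansal et al. (2006).

### 4.1 Cone decompositions

The *cones* of $v$ are ${\uparrow}v=\{u:v\preceq u\}$ and ${\downarrow}v=\{u:u\preceq v\}$. If an arc has exactly one end in a cone, that end is a *port* of the cone. The following facts are proven in Appendix A.

**Proposition 8.** *The following hold.*

1. *The ports of any cone can be partitioned into at most $r-1$ chains of $\preceq$.*
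2. *For some $D_0=O(\log^2N)$ depending only on $r$ and $N$, the set $V$ can be partitioned into directed paths with depths in $\{1,\dots,D_0\}$ so that, among the paths meeting any nonempty connected set, exactly one has least depth.*

We fix a partition into chains for each cone, computed by bipartite matching.

A *cone decomposition* is a rooted tree of nonempty vertex sets, called *cells*, whose root is $V$ and whose leaves are singletons. An inner cell $X$ is split either into the components of $G[X]$, or into $X\cap C$ and $X\setminus C$ for a cone $C$. The ends of each arc $e$ are separated by exactly one split, which is a cone split. We say that it *cuts* $e$, and write $\pi(e)$ for the end of $e$ in that cone.

Let $I$ be an index set of size $\kappa$, and put
$$\Lambda=\lceil\log_2 2N\rceil,\quad W=2\Lambda D_0,\quad D=3\Lambda D_0,\quad\xi=\frac{\varepsilon M}{W2^\Lambda},\quad B=\frac{12\kappa W}{\varepsilon}+W+2.$$
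A *labelling* of a cone split gives numbers $\lambda_e(k)$, $k\in I$, to the arcs $e$ that it cuts. It is *simple* if:

- $\lambda_e(k)$ is a multiple of $\xi$ in $[0,4M]$ that depends only on $\pi(e)$ and $k$;
- for each $k$ and each chain of ports, these numbers are nondecreasing along the chain and take at most $B$ values.

A simple labelling is specified by its values and breakpoints. A split therefore has $2^{O(\kappa B\log(N/\varepsilon))}$ simple labellings.

**Proposition 9.** *For each $k\in I$, let $v\mapsto Y_v(k)\in[0,3M]$ be nondecreasing along $\preceq$. There are a cone decomposition of depth at most $D$, simple labellings of its cone splits, and a nondecreasing map $\Psi:V\to[0,\varepsilon M]$, such that for every arc $e=(u,v)$ and every $k\in I$,*
$$Y_{\pi(e)}(k)+\Psi(u)\ \le\ \lambda_e(k)\ \le\ Y_{\pi(e)}(k)+\Psi(v).\tag{6}$$

*Proof.* *Step 1: a clock.* Let $\sigma(v)=\sum_kY_v(k)$ and $\omega=3\kappa M/N$. Number the vertices from $0$ to $N-1$ by nondecreasing $\sigma$, breaking ties by a topological order. Let $T(v)$ be the number of $v$ plus $\lfloor\sigma(v)/\omega\rfloor$. Then $T$ is injective, increases along $\prec$, and takes values in $[0,2^\Lambda)$. For $u\preceq v$,
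$$Y_v(k)-Y_u(k)\le\sigma(v)-\sigma(u)\le\omega\,(T(v)-T(u)).\tag{7}$$
A *slab of level $\ell$* is the set of all vertices with a given value of $\lfloor T/2^\ell\rfloor$. For $\ell\ge1$, a slab $S$ consists of a lower slab $S^-$ and an upper slab $S^+$ of level $\ell-1$.

*Step 2: peeling a slab.* Each slab $S$ of each level $\ell\in\{1,\dots,\Lambda\}$ is peeled independently. Let $U$ be a component of $G[S]$. Let $Q$ be the path of least depth meeting $U$, and let $d$ be its depth.

- If $Q$ has a last vertex $a$ in $S^-$, remove the *piece* $U\cap{\downarrow}a$ and give its vertices rank $d$.
- If $Q$ has a first vertex $b$ in $S^+$, remove the piece $U\cap{\uparrow}b$ and give its vertices rank $2D_0+1-d$.

These pieces lie in $S^-$ and $S^+$ respectively, and they cover $Q\cap U$. Repeat with each component of what remains of $U$. The depth $d$ increases strictly, so every vertex $v$ of $S$ receives a rank $\operatorname{rk}_\ell(v)\in\{1,\dots,2D_0\}$.

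*Claim. If an arc $(u,v)$ joins two different pieces of $S$, then $\operatorname{rk}_\ell(u)<\operatorname{rk}_\ell(v)$.*

Both ends stay in the same component until one is removed, say at depth $d$. If $v\in{\downarrow}a$ or $u\in{\uparrow}b$, they are removed in the same piece. So $u\in{\downarrow}a$ or $v\in{\uparrow}b$. In the first case $u$ has rank $d$, and all other pieces removed from $U$, now or later, have larger rank. In the second case $v$ has rank $2D_0+1-d$, and all other such pieces have smaller rank. ◇

*Step 3: the delays.* Define
$$\Phi_\ell(v)=2^\ell\big(2D_0\lfloor T(v)/2^\ell\rfloor+\operatorname{rk}_\ell(v)\big),\qquad\Psi=\xi\sum_{\ell=1}^{\Lambda}\Phi_\ell.$$
Each $\Phi_\ell$ is nondecreasing along arcs. Within a slab this is the Claim. Between slabs, the term $2D_0\lfloor T/2^\ell\rfloor$ outweighs any drop in rank. Since $0\le\Phi_\ell\le2D_02^\Lambda$, we have $0\le\Psi\le\varepsilon M$. An arc $(u,v)$ between different pieces of a slab of level $\ell$ satisfies
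$$\Psi(v)-\Psi(u)\ge2^\ell\xi.\tag{8}$$

*Step 4: the decomposition.* Start with the cell $V$ at level $\Lambda$. A cell at level $\ell$ will always lie in one slab of level $\ell$, and in one piece of each higher level.

To process a cell at level $\ell\ge1$, follow the peeling of its slab. Split the cell into components. Each of them lies in a set $U$ of the current round of Step 2. Split off its intersection with ${\downarrow}a$, then its intersection with ${\uparrow}b$, and pass these two cells to level $\ell-1$. Treat the remainder in the same way in the next round. Trivial splits are omitted.

Each level adds at most $3D_0$ to the depth. Cells at level 0 are singletons, since $T$ is injective.

*Step 5: the labels.* Consider a cone split of a cell $X$ at level $\ell$. Every arc $e=(u,v)$ that it cuts satisfies (8). Obtain $\lambda_e(k)$ by rounding $Y_{\pi(e)}(k)+\Psi(\pi(e))$ to a multiple of $2^\ell\xi$. Round up for a cone ${\downarrow}a$, where $\pi(e)=u$, and down for a cone ${\uparrow}b$, where $\pi(e)=v$. Then (8) gives (6), and the labels are nondecreasing along chains.

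It remains to count their values. For $\ell'>\ell$, the map $\Phi_{\ell'}$ is constant on $X$. For $\ell'\le\ell$, it varies by at most $2D_02^\ell$ on a slab of level $\ell$. So $\Psi$ varies by at most $2^\ell W\xi$ on $X$. By (7), $Y(k)$ varies by at most $2^\ell\omega$ on a chain in $X$. The number of rounded values on such a chain is at most $\omega/\xi+W+2$, which is at most $B$ because $2^\Lambda<4N$. ∎

### 4.2 Approximation scheme and linear formulation

**Theorem 2.** *Fix $r$, and let $G$ have no $K_{3,r}$ minor.*

1. *For $m$-budget sets with $m$ fixed, an $\varepsilon$-solution and an $\varepsilon$-formulation can be computed in time $2^{O(\varepsilon^{-2m-2}\log^7N)}$.*
2. *For any uncertainty set with given values $L^\Delta_{ij}$, the same holds with deadline $(2+\varepsilon)M$ in place of $(1+\varepsilon)M$, in time $2^{O(\varepsilon^{-2}\log^7N)}$.*

*Proof.* (1) Let $K=\lceil3/\varepsilon\rceil$ and $I=\mathcal K$. A state is a *history*: a sequence of at most $D$ steps starting from the cell $V$. Each step consists of a split, a simple labelling if it is a cone split, and one of the resulting cells. The initial state is the empty history. If a history has fewer than $D$ steps and its cell is not a singleton, each of its rules picks a split and a labelling, and calls the extended histories of all resulting cells. The number of states and rules is
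$$2^{O(D\kappa B\log(N/\varepsilon))}=2^{O(\kappa^2\varepsilon^{-2}\log^7N)},\qquad\text{where }\kappa=O(\varepsilon^{-m}).$$

A history that ends at a singleton $\{j\}$ generates $\varnothing$. It also generates $\{j\}$ if $j\in J$ and some number $x_j$ satisfies the following, for all $k\in I$ and all arcs $e=(u,v)$ labelled in the history:
$$L_{sj}(\mathbf K)\le x_j\le(1+\varepsilon)M-L^0_{jt},\tag{9}$$
$$x_j\oplus L_{j\pi(e)}(k)\le\lambda_e(k)\qquad\text{if }j\preceq u,\tag{10}$$
$$\lambda_e(k)+L_{\pi(e)j}(\mathbf K-k)\le x_j\qquad\text{if }v\preceq j.\tag{11}$$
To test this, it suffices to try the largest of the lower bounds on $x_j$.

Let $\mu(H)\le M$, and let $z$ be dominant for $H$. Apply Proposition 9 to the profiles $Y=F$, and put $x_j=z_j+\Psi(j)$ for $j\in H$. Condition (9) is immediate. If $j\preceq u$, then (6) gives
$$x_j\oplus L_{j\pi(e)}(k)\le F_{\pi(e)}(k)+\Psi(j)\le\lambda_e(k).$$
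If $v\preceq j$, then (2) and $F_j(\mathbf K)=z_j<3M$ give $F_{\pi(e)}(k)+L_{\pi(e)j}(\mathbf K-k)\le z_j$. Together with (6) and $\Psi(v)\le\Psi(j)$, this is (11). Hence $H$ is generated.

Conversely, let $H$ be generated. Its derivation is a labelled cone decomposition. Take $i\prec j$ in $H$ and a path $P$ attaining $L^\Delta_{ij}$. Let $X$ be the smallest cell containing both $i$ and $j$, and $X'$ its child containing $i$. Some arc $e$ of $P$ leaves $X'$. It is cut at $X$ or at an ancestor of $X$, so it is labelled in the histories of both $i$ and $j$.

By (11) and (9) for $j$, we have $\lambda_e(k)<3M$, so the sum in (10) for $i$ is not truncated. Therefore
$$x_j-x_i\ge L_{i\pi(e)}(k)+L_{\pi(e)j}(\mathbf K-k)\qquad\text{for all }k\in\mathcal K.\tag{12}$$
Proposition 3(3) with $q=2$ gives $x_j-x_i\ge(1-\varepsilon)L^\Delta_{ij}$. Likewise (9) gives $x_j\ge(1-\varepsilon)L^\Delta_{sj}$. By (1) and (9), $(1-\varepsilon)\mu(H)\le(1+\varepsilon)M$. We have built a $4\varepsilon$-program, and Proposition 5 applies.

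(2) Use the same program with $\kappa=1$. In (9)–(11), replace all values $L(\cdot)$ by the corresponding values $L^\Delta$, and $(1+\varepsilon)M$ by $(2+\varepsilon)M$.

If $\mu(H)\le M$, apply Proposition 9 to $Y_v=\max_{i\preceq v}(2z_i)\oplus L^\Delta_{iv}$, and put $x_j=2z_j+\Psi(j)$. Conditions (9) and (10) hold as before. For $i\preceq\pi(e)\preceq j$ with $j\in H$, dominance gives
$$2z_i+L^\Delta_{i\pi(e)}+L^\Delta_{\pi(e)j}\le2(z_i+L^\Delta_{ij})\le2z_j,$$
and (11) follows from (6).

Conversely, (12) becomes $x_j-x_i\ge L^\Delta_{i\pi(e)}+L^\Delta_{\pi(e)j}$. This is at least $L^\Delta_{ij}$ because $\pi(e)$ lies on $P$. Every generated set thus has $\mu(H)\le(2+\varepsilon)M$. ∎

## 5 Lower bounds

All reductions start from a graph $Z$ on $\nu$ vertices, with a proper colouring $c$ by colours $1,\dots,\chi$. Each vertex $v$ gives a job $j_v$ of weight 1 whose duration is always zero. All other jobs have weight 0. A job is *certain* if it cannot deviate.

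We say that an instance *encodes* $Z$ if there are numbers $x_v$ such that:

- $L^\Delta_{sj_v}=x_v$ and $L^0_{j_vt}=M-x_v$ for every vertex $v$;
- $L^\Delta_{j_uj_v}\le x_v-x_u$ if $j_u\prec j_v$ and $uv$ is not an edge;
- $j_u\prec j_v$ and $L^\Delta_{j_uj_v}=x_v-x_u+1$ if $uv$ is an edge with $c(u)<c(v)$.

By (1), the jobs of a stable set of $Z$ then have $\mu\le M$. Any set containing the jobs of both ends of an edge has $\mu\ge M+1$.

### 5.1 Series-parallel precedence graphs

Series-parallel graphs are two-terminal, as in Bendotti et al. (2021). The next reduction makes the profile of a single cut vertex carry about $\varepsilon^{-m}$ bits.

**Theorem 3.** *Fix $m\ge1$. Consider series-parallel precedence graphs, weights in $\{0,1\}$, and partition-budgeted uncertainty with $m$ groups, which is budgeted uncertainty if $m=1$.*

1. *(AnchRob) is strongly NP-hard, and NP-hard to approximate within $n^{1/3-\eta}$ for every $\eta\in(0,1/3)$.*
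2. *Under ETH, no algorithm computes $\varepsilon$-solutions in time $2^{o(\varepsilon^{-m})}N^{O(1)}$.*
3. *For arbitrarily small $\varepsilon$, there is an instance with $\varepsilon^{-O(1)}$ jobs for which every $\varepsilon$-formulation has $2^{\Omega(\varepsilon^{-m}/\log(1/\varepsilon))}$ inequalities.*

*Proof.* Give each group the budget $\Gamma=\lceil\nu^{1/m}\rceil+1$, and let $A=m\Gamma$. Identify the vertices of $Z$ with distinct points of $\{1,\dots,\Gamma-1\}^m$. For $a\in\{0,\dots,\Gamma\}^m$, write $\bar a=(\Gamma,\dots,\Gamma)-a$, and let $|\cdot|$ be the $\ell_1$ norm.

Let $P(a)$ be a chain of jobs built as follows. For each $g$ it has $a_g$ jobs of group $g$, with nominal time 0 and maximum deviation 2. It ends with a certain job of duration $A-|a|$. Certain jobs are placed in group 1.

The worst-case duration of $P(a)$ is $A+|a|$. The worst-case total duration of disjoint copies of $P(a)$ and $P(\bar b)$ is
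$$2A-|a|-|\bar b|+2\sum_g\min\{\Gamma,\ a_g+\Gamma-b_g\}=3A-|a-b|.\tag{13}$$

For each vertex $v$, put in series an entry part, the job $j_v$, and an exit part.

- The exit part has two parallel branches, $P(0)$ and $P(v)$.
- The entry part has a branch $P(\bar0)$. For each neighbour $u$ of $v$, it also has a parallel branch $P(\bar u)$ whose certain job is lengthened by 1.

For each colour, form a *block* by putting in parallel the gadgets of the vertices of that colour and one certain job of duration $3A$. Put the blocks in series in the order of the colours, separated by certain jobs of duration 0. Let $M=3A\chi$.

*Claim. This instance encodes $Z$, with $x_v=3A(c(v)-1)+2A$.*

By (13), an exit branch of $u$ and an entry branch of $v$ last at most $3A$ together, with one exception. If $uv$ is an edge, the branch $P(u)$ and the lengthened branch $P(\bar u)$ have worst-case total $3A+1$.

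Taking $u=v$ shows that crossing a block never takes more than $3A$. The certain job of the block attains this value without using any budget. This proves the two conditions on $L^\Delta_{j_uj_v}$.

The worst-case duration of an entry part is $2A$: the branch $P(\bar0)$ attains it, and the others last at most $2A-|u|+1\le2A$. The nominal duration of an exit part is $A$. This gives the values of $L^\Delta_{sj_v}$ and $L^0_{j_vt}$. ◇

(1) Take any graph $Z$, with $\chi=\nu$. The instance has $O(\nu^3)$ jobs and polynomially bounded integer data, and its optimum is the stability number of $Z$. That number is NP-hard to approximate within $\nu^{1-\eta}$ (Zuckerman, 2007).

(2) If $Z$ has bounded degree, a greedy colouring has $\chi=O(1)$, so $M=\Theta(\nu^{1/m})$. For $\varepsilon=1/(2M)$, an $\varepsilon$-solution gives a maximum stable set, and $\varepsilon^{-m}=\Theta(\nu)$. Under ETH, maximum stable sets in bounded-degree graphs cannot be found in time $2^{o(\nu)}$ (Impagliazzo et al., 2001; Johnson and Szegedy, 1999).

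(3) Keep this value of $\varepsilon$. In an $\varepsilon$-formulation, set $h_j=0$ for all jobs other than the $j_v$. The corresponding faces of $\mathcal Q(M)$ and $\mathcal Q((1+\varepsilon)M)$ both equal the stable set polytope of $Z$, so we obtain an extended formulation of that polytope. Göös et al. (2018) give an infinite family of bounded-degree graphs for which this needs $2^{\Omega(\nu/\log\nu)}$ inequalities. ∎

### 5.2 Beyond budgets and planarity

Finally we show that the factor in Theorem 2(2) cannot be brought close to 1, and that $s$ and $t$ must be counted in the planarity assumption, unless NP has quasi-polynomial algorithms.

**Proposition 10.** *Computing an $\varepsilon$-solution is NP-hard in each of the following cases.*

1. *$\varepsilon<1/3$, $G$ is series-parallel, and $\Delta$ is an explicit list of scenarios.*
2. *$\varepsilon<1/10$, $G-\{s,t\}$ is planar, and $\Delta$ is budgeted with $\Gamma=1$.*

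*Proof.* The stable set problem is NP-hard on graphs of maximum degree 3, and on planar graphs (Garey et al., 1976).

(1) Let $Z$ have maximum degree 3. After discarding isolated vertices and $K_4$ components, it can be 3-coloured in polynomial time by Brooks' theorem. Build three blocks as above, each with a certain job of duration 1. Each entry part and each exit part is now a single job of nominal time 0. For each ordered pair $(u,v)$ of adjacent vertices, one scenario delays by 1 the exit job of $u$ and the entry job of $v$.

Crossing a block never takes more than 1. The exit job of $u$ and the entry job of $v$ have worst-case total 2 if $uv$ is an edge, and 1 otherwise. The instance thus encodes $Z$ with $x_v=c(v)$ and $M=3$.

(2) Let $Z$ be planar and 5-coloured, and let $M=10$. Give $j_v$ a private predecessor with nominal time 0 and maximum deviation $2c(v)$. Give it a private certain successor of duration $10-2c(v)$. For each edge $uv$ with $c(u)<c(v)$, insert between $j_u$ and $j_v$ a job with nominal time 0 and maximum deviation $2(c(v)-c(u))+1$. The graph on $J$ is a subdivision of $Z$ with pendant vertices, hence planar.

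Since $\Gamma=1$, the worst-case length of a path ending at some $j_v$ is the largest deviation on it. If $uv$ is not an edge, a path from $j_u$ to $j_v$ uses at least two edges of $Z$, so this deviation is below $2(c(v)-c(u))$. The instance thus encodes $Z$ with $x_v=2c(v)$. ∎

## 6 Conclusion

With an exact deadline, series-parallel instances of (AnchRob) contain the stable set problem. With any fixed tolerance on the deadline and a fixed number $m$ of budgets, the optimal weight is reached on graphs of bounded treewidth by a linear program of polynomial size. The best exponent of $1/\varepsilon$ in the logarithm of that size is $m$. On planar and bounded-genus precedence graphs, quasi-polynomial size suffices.

These are complexity results, and the programs are too large to be used as they stand. Generating their states on demand is a natural direction for computation. Three questions remain open. Does the planar case admit a polynomial scheme? What is the best deadline factor, between $4/3$ and $2$, for arbitrary uncertainty sets on planar graphs? Does a scheme exist for every proper minor-closed class if a fraction $\varepsilon$ of the weight may also be lost?

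## Appendix A: Precedence graphs without a $K_{3,r}$ minor

*Proof of Proposition 8.* (1) By symmetry, let the cone be $C={\uparrow}v$. Suppose that $r$ of its ports $a_1,\dots,a_r$ are pairwise incomparable. None of them is $v$ or $t$. Consider the three sets
$$V\setminus C,\qquad\{u\in C:\ u\prec a_i\text{ for some }i\},\qquad\{u:\ a_i\prec u\text{ for some }i\}.$$
They are pairwise disjoint and contain no $a_i$. The first is connected through $s$, the second through $v$, and the third through $t$.

Each $a_i$ has a neighbour in the first set because it is a port. It has a neighbour in the second on a path from $v$, and in the third on a path to $t$. Contracting the three sets gives a $K_{3,r}$ minor, a contradiction. Dilworth's theorem now gives the chains.

(2) Take a spanning out-tree rooted at $s$. At each inner vertex, keep the arc to one child with the most descendants. This is the heavy path decomposition. It partitions $V$ into directed paths, and a tree path from $s$ changes path at most $\log_2N$ times. Contracting the paths gives a minor $G'$ of radius at most $\log_2N$.

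The graph $K_{3,r}$ becomes planar after deleting one vertex. Graphs that exclude a fixed such graph as a minor have treewidth at most linear in their radius (Demaine and Hajiaghayi, 2004). So $G'$ has treewidth $O(\log N)$.

Delete the vertices of a balanced separator of size $O(\log N)$ one at a time, and recurse on the components. This gives a rooted forest on the vertices of $G'$, of depth $O(\log^2N)$, in which every edge of $G'$ joins an ancestor to a descendant. In such a forest, each nonempty connected subgraph of $G'$ has a unique vertex of least depth. The paths that meet a connected set of $G$ form a connected subgraph of $G'$, which proves the statement. ∎
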